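# A Square-Dini Threshold for Monotone Variational-like Inequalities with Nonaffine Kernels in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational-like inequalities whose kernel $\eta$, instead of being affine, satisfies $\|\eta(y,x)-(y-x)\|\le\kappa(\|y-x\|)\|y-x\|$ with $\kappa$ nondecreasing. The constraint set is a closed, convex and invex subset of a Hilbert space, of diameter at most $D$. The operator is bounded, upper hemicontinuous and $\eta$-monotone, with closed convex values. We prove that a solution exists if $\sum_{k\ge0}\kappa(2^{-k}D)^2$ is below an absolute constant. If this sum is above another absolute constant, $\kappa\le1$ and $\kappa(r)/r$ is nonincreasing, we construct an unsolvable problem with Lipschitz data on a ball of $\ell_2$. For such $\kappa$, solvability on all sufficiently small sets is therefore equivalent to $\int_0^1\kappa(r)^2\,dr/r<\infty$. The main tool is a dimension-free Debrunner–Flor theorem for approximately monotone sets. We also obtain existence for skew kernels with $\kappa\equiv\kappa_0<1/\sqrt2$ and Lipschitz operators, and for quasi-variational-like inequalities under strong $\eta$-monotonicity and additional continuity assumptions.

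*2020 Mathematics Subject Classification.* Primary 47J20; Secondary 47H05, 49J40, 49J52, 90C29

*Keywords.* Variational-like inequalities, quasi-variational-like inequalities, invexity, approximate monotonicity, square-Dini condition, existence results

## 1. Introduction

Variational-like inequalities arise when the vector $y-x$ in a variational inequality is replaced by a kernel $\eta(y,x)$. They go back to Parida, Sahoo and Kumar [20] and to Yang and Chen [24], and they serve as optimality conditions for the invex functions of Hanson [9]. Ansari and Yao [3] applied them to nondifferentiable vector optimization. Santos et al. [22] and Alshahrani et al. [2] studied scalarized versions defined through Clarke's derivative. The notion of monotonicity that corresponds to invexity was developed by Yang, Yang and Teo [25].

For $\eta(y,x)=y-x$, the theorem of Browder [6] and of Hartman and Stampacchia [10] solves every monotone hemicontinuous problem on a bounded closed convex subset of a reflexive space. Its extensions to other kernels usually assume that $\eta$ is affine in one argument, or impose a convexity condition on $y\mapsto\langle\xi,\eta(y,x)\rangle$. Some compactness or weak continuity is generally required as well. The resolvent approach of Huang and Fang [11] admits nonaffine kernels that are Lipschitz and strongly monotone, but there the solvability of the resolvent equation is part of the definition of the operator class.

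The situation is similar for moving constraints. Alshahrani [1] formulated nonsmooth quasi-variational-like inequalities in order to solve vector quasi-optimization problems. His two existence theorems assume that $\eta$ is affine in both arguments and in the second argument, respectively. Kanzow and Steck [13] solve quasi-variational inequalities for operators that are pseudomonotone in the sense of Brezis. A nonaffine kernel can destroy that property, even when it is very close to $y-x$ (Example 2.5).

This paper asks how far a kernel may depart from $y-x$ before monotonicity ceases to produce solutions. We work with bounded, upper hemicontinuous, $\eta$-monotone operators on bounded closed convex invex subsets of a Hilbert space. Let $\kappa(r)$ bound the relative deviation of the kernel at distance $r$. The answer is governed by the sum of the *squares* of $\kappa$ over the dyadic scales.

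- If the sum is small, a solution exists, with no affinity or continuity of $\eta$ (Theorem 4.2).
- If the sum is large, $\kappa\le 1$ and $\kappa(r)/r$ is nonincreasing, existence can fail (Theorem 4.3). In particular, it can fail for every constant $\kappa>0$, however small.

We know of no earlier criterion of this kind.

The proof rests on a version of the Debrunner–Flor theorem [8] for approximately monotone sets, a class studied by Jofré, Luc and Théra [12] and by Rolewicz [21]. We borrow Minty's use of maximal extensions [18] and Schoenberg's negative definite kernels [23]. We also use successive quadratic perturbations in the manner of Borwein and Preiss [5], and an iteration modelled on those of Michael [17] and Lifshitz [16]. The central new step is the estimate (8), which makes the errors from different scales add in square.

Section 2 states the problems and recalls three known results. Section 3 treats approximately monotone inequalities. Section 4 contains the existence theorems and the counterexample. Section 5 records what remains open.

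## 2. Notation, Background and Formulations

Throughout, $H$ is a real Hilbert space and $K\subseteq H$ is a nonempty closed convex set of diameter at most $D$, where $0<D<\infty$. We write $N_K(x)$ for the normal cone of convex analysis and identify set-valued maps with their graphs. We put $r_k=2^{-k}D$ for $k\ge0$.

**Definition 2.1.** A *modulus* is a nondecreasing function $\kappa:[0,\infty)\to[0,\infty)$. We set
$$S_D(\kappa)=\Big(\sum_{k\ge0}\kappa(r_k)^2\Big)^{1/2}.$$
The modulus is *regular* if $\kappa(r)/r$ is nonincreasing on $(0,\infty)$.

By monotonicity, $S_D(\kappa)$ is finite exactly when the *square-Dini condition* $\int_0^1\kappa(r)^2\,dr/r<\infty$ holds. In that case $\kappa(r)\to0$ as $r\to0$.

**Definition 2.2.** A map $T:K\to2^H$ is *admissible* if it has the following three properties.

- Its values are nonempty, closed and convex.
- It is bounded: $b:=\sup\{\|\xi\|:(x,\xi)\in T\}<\infty$.
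- It is upper hemicontinuous: for all $x,y\in K$, the function $t\mapsto\max\{\langle\xi,y-x\rangle:\xi\in T(x+t(y-x))\}$ on $[0,1]$ is upper semicontinuous at $0$.

**Definition 2.3.** Let $\eta:K\times K\to H$. A set $K'\subseteq K$ is *invex* if $x+t\eta(y,x)\in K'$ for all $x,y\in K'$ and $t\in[0,1]$. The map $T$ is *$\eta$-monotone* (invariant monotone in [25]) if
$$\langle\xi,\eta(y,x)\rangle+\langle\zeta,\eta(x,y)\rangle\le0\quad\text{for all }(x,\xi),(y,\zeta)\in T.$$
It is *strongly $\eta$-monotone* if the right side can be replaced by $-\nu\|y-x\|^2$ for some $\nu>0$.

The variational-like inequality problem is the following:
$$\text{find }\bar x\in K,\ \bar\xi\in T(\bar x)\text{ with }\langle\bar\xi,\eta(y,\bar x)\rangle\ge0\text{ for all }y\in K.\tag{VLIP}$$
For $A:K\to2^K$, its quasi-variational form is
$$\text{find }\bar x\in A(\bar x),\ \bar\xi\in T(\bar x)\text{ with }\langle\bar\xi,\eta(y,\bar x)\rangle\ge0\text{ for all }y\in A(\bar x).\tag{QVLIP}$$

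We shall refer to three hypotheses.

**(H1)** $K$ is invex with respect to $\eta$.

**(H2)** $\|\eta(y,x)-(y-x)\|\le\kappa(\|y-x\|)\|y-x\|$ for all $x,y\in K$, where $\kappa$ is a modulus.

**(H3)** $T$ is admissible and $\eta$-monotone.

For admissible $T$, put
$$M=T+N_K,\qquad m(x)=\operatorname{dist}(0,M(x)).$$
Each $M(x)$ is closed and convex, because $T(x)$ is weakly compact. Under (H1), we have $\langle n,\eta(y,x)\rangle\le0$ for $n\in N_K(x)$. Hence *every zero of $M$ solves (VLIP)*. For the same reason $M$ inherits $\eta$-monotonicity from $T$, so (H1)–(H3) imply
$$\langle\xi-\zeta,y-x\rangle\le\kappa(\|y-x\|)\,\|y-x\|\,(\|\xi\|+\|\zeta\|)\quad\text{for all }(x,\xi),(y,\zeta)\in M.\tag{1}$$

**Remark 2.4.** Let $\psi$ be Lipschitz on an open neighborhood of $K$, with Clarke derivative $\psi^\circ$. Its Clarke subdifferential $\partial\psi$ is admissible [7]. Suppose that, for some $\nu\ge0$,
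$$\psi(y)-\psi(x)\ge\psi^\circ(x;\eta(y,x))+\tfrac\nu2\|y-x\|^2\quad\text{for all }x,y\in K.\tag{2}$$
For $\nu=0$ this says that $\psi$ is invex. Adding (2) to the same inequality with $x$ and $y$ exchanged shows that $\partial\psi$ is $\eta$-monotone, and strongly so if $\nu>0$.

**Example 2.5.** Let $K$ be the unit ball of $\ell_2$ and let $0<\delta\le1/8$. Put $h(x)=\langle e_1,x\rangle-\delta(1-\|x\|^2)$ and $\psi=h^2$. With $\tau=2\delta\|y-x\|^2$, define
$$\eta(y,x)=\begin{cases}y-x,&h(x)\ge0,\\(1-\tau)y+\tau e_1-x,&h(x)<0.\end{cases}$$
Then (H1) holds, and (H2) holds with $\kappa(r)=4\delta r$, so that $S_2(\kappa)<10\delta$.

The quantity $h(x)+h'(x)\eta(y,x)$ is at most $h(y)$ in the first case. In the second case it equals
$$(1-\tau)\big(h(y)-\delta\|y-x\|^2\big)+\tau\big(1-\delta\|e_1-x\|^2\big)\ge\min\{h(y),0\}.$$
Using $2s(t-s)\le t^2-s^2$, we see that $\psi$ is invex. The solutions of (VLIP) for $T=\nabla\psi$ are thus the zeros of $h$ in $K$. They include $e_2,e_3,\dots$, but not the weak limit $0$. So the solution set is not weakly closed, and $T$ is not pseudomonotone in the sense of Brezis.

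We need the following known results.

**Lemma 2.6.** [14] *Let $F_1,\dots,F_n$ be closed subsets of the standard simplex of $\mathbb R^n$. If every point $\alpha$ of the simplex lies in some $F_i$ with $\alpha_i>0$, then $\bigcap_iF_i\ne\emptyset$.*

**Lemma 2.7.** [23] *For $s>0$, $z_0,\dots,z_n\in H$ and $c_0,\dots,c_n\in\mathbb R$, we have $\sum_{i,j}c_ic_j\exp(-s\|z_i-z_j\|^2)\ge0$.*

**Lemma 2.8.** [4, 19] *There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto its unit sphere.*

We fix such a retraction and denote its Lipschitz constant by $L$.

## 3. Approximately Monotone Variational Inequality Problem

Given a modulus $\varepsilon$, we call $G\subseteq K\times H$ *$\varepsilon$-monotone* if
$$\langle\xi-\xi',x-x'\rangle\ge-\varepsilon(\|x-x'\|)\,\|x-x'\|\quad\text{for all }(x,\xi),(x',\xi')\in G.$$
For $\varepsilon=0$, the next theorem is a case of the Debrunner–Flor theorem.

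**Theorem 3.1.** *Let $G\subseteq K\times H$ be $\varepsilon$-monotone, with $S:=S_D(\varepsilon)<\infty$. Then there is $\bar x\in K$ such that*
$$\langle\xi,\bar x-x\rangle\le4000\,S\,\|\bar x-x\|\quad\text{for all }(x,\xi)\in G.$$

*Proof.* **Step 1: a negative definite majorant.** Put $a_0=\varepsilon(D)$ and $a_k=\max\{\varepsilon(r_k),\frac34a_{k-1}\}$. The sequence $(a_k)$ is nonincreasing. Since $a_k^2\le\varepsilon(r_k)^2+\frac9{16}a_{k-1}^2$, we have
$$\sum_ka_k^2\le\tfrac{16}7S^2,\qquad \frac{a_k}{r_k}\ge\frac32\,\frac{a_{k-1}}{r_{k-1}}.\tag{3}$$
Define the continuous nondecreasing function
$$\rho(r)=2\sum_{k\ge0}a_kr_k\big(1-e^{-4r^2/r_k^2}\big).$$
If $r_{k+1}<r\le r_k$, the $k$th term alone gives $\rho(r)\ge a_kr_k$. Hence $\rho(r)\ge\varepsilon(r)r$ on $[0,D]$.

For an upper bound, we use $1-e^{-s}\le\min\{s,1\}$ and split the sum after an index $i$. We have $\sum_{k\le i}a_k/r_k\le3a_i/r_i$ by (3), and $\sum_k\min\{4r^2/r_k,r_k\}\le8r$. Therefore
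$$\rho(r)\le24\,\frac{a_i}{r_i}\,r^2+16\,a_i\,r\quad\text{for all }r\ge0,\ i\ge0.\tag{4}$$
Finally, let $\alpha_1,\dots,\alpha_n\ge0$ have sum $1$. Lemma 2.7, applied to the points $z,z_1,\dots,z_n$ with coefficients $-1,\alpha_1,\dots,\alpha_n$, gives
$$\frac12\sum_{i,j}\alpha_i\alpha_j\,\rho(\|z_i-z_j\|)\le\sum_i\alpha_i\,\rho(\|z_i-z\|).\tag{5}$$

**Step 2: a maximal family of triples.** Call two triples $(x,\xi,z)$ and $(x',\xi',z')$ in $K\times H\times K$ *compatible* if
$$\langle\xi-\xi',x-x'\rangle\ge-\rho(\|z-z'\|).\tag{6}$$
The triples $(x,\xi,x)$ with $(x,\xi)\in G$ are pairwise compatible. By Zorn's lemma they lie in a maximal pairwise compatible family $\mathcal N$. We claim that
$$\text{for all }z\in K,\ \lambda\ge0,\ w\in H,\text{ there is }x\in K\text{ with }(x,w-\lambda x,z)\in\mathcal N.\tag{7}$$

For $p=(x_p,\xi_p,z_p)\in\mathcal N$, let
$$\Gamma(p)=\{x\in K:\langle\xi_p-w+\lambda x,\,x_p-x\rangle\ge-\rho(\|z_p-z\|)\}.$$
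This set is closed and convex, hence weakly compact. Take $p_i=(x_i,\xi_i,z_i)\in\mathcal N$ for $1\le i\le n$, and a convex combination $x=\sum_i\alpha_ix_i$. By (5) and (6),
$$\sum_i\alpha_i\langle\xi_i-w+\lambda x,x_i-x\rangle=\frac12\sum_{i,j}\alpha_i\alpha_j\langle\xi_i-\xi_j,x_i-x_j\rangle\ge-\sum_i\alpha_i\,\rho(\|z_i-z\|).$$
Thus $x\in\Gamma(p_i)$ for some $i$ with $\alpha_i>0$. By Lemma 2.6 and weak compactness, all the sets $\Gamma(p)$ have a common point $x$. The triple $(x,w-\lambda x,z)$ is compatible with every member of $\mathcal N$, so it belongs to $\mathcal N$. This proves (7).

If $a_0=0$, then $\rho=0$, and (7) with $\lambda=0$ and $w=0$ proves the theorem. Assume from now on that $a_0>0$, and put
$$\mu_k=160\,a_k/r_k.$$
By (3), $\mu_k\to\infty$. The *gap* of a triple $(x,\xi,z)$ is $\|x-z\|$. Its *residual* for a pair $(\lambda,w)$ is the vector $\xi+\lambda x-w$. Our aim is to drive the gap to zero while controlling the residual.

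**Step 3: one scale.** *If $\lambda\ge\mu_i$ and $w\in H$, some member of $\mathcal N$ has gap at most $r_i$ and zero residual for $(\lambda,w)$.*

Let $F(z)$ be a point $x$ provided by (7). By (6), $\lambda\|F(z)-F(z')\|^2\le\rho(\|z-z'\|)$. If $s=\|F(z)-z\|>r_i$, then (4) gives $\rho(s)\le40a_is^2/r_i\le\lambda s^2/4$. Hence $\|F(F(z))-F(z)\|\le s/2$. After finitely many iterations of $F$, the gap is at most $r_i$.

**Step 4: residuals add in square.** *Let $i\le j$, $\lambda\ge\mu_i$ and $w\in H$. Let $p=(x,\xi,z)$ and $p'=(x',\xi',z')$ in $\mathcal N$ have gaps at most $r_j$, and residuals $u$ and $u'$ for $(\lambda,w)$. Let $u''$ be the residual of $p'$ for $(\lambda+\mu_{j+1},\,w+\mu_{j+1}x)$. Then*
$$\|u'\|^2\le(\|u\|+400a_i)^2+\|u''\|^2.\tag{8}$$

Put $s=\|x-x'\|$. By (4) and $r_j\le r_i$,
$$\rho(\|z-z'\|)\le\rho(s+2r_j)\le48\,\frac{a_i}{r_i}\,s^2+16a_is+224a_ir_j.$$
Since $\lambda\ge48a_i/r_i$, inequality (6) yields
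$$\langle u'-u,x-x'\rangle\le16a_is+224a_ir_j.$$
Let $v=\mu_{j+1}(x-x')$, so that $u''=u'-v$. We multiply the last inequality by $\mu_{j+1}$ and use $\mu_{j+1}r_j\le320a_i$. This gives
$$\langle u',v\rangle\le(\|u\|+16a_i)\|v\|+71680\,a_i^2.$$
Consequently
$$\|u'\|^2=\|u''\|^2+2\langle u',v\rangle-\|v\|^2\le\|u''\|^2+(\|u\|+16a_i)^2+143360\,a_i^2,$$
and (8) follows because $16^2+143360\le400^2$.

**Step 5: a block of $2^n$ scales.** *If $i,n\ge0$, $\lambda\ge\mu_i$ and $w\in H$, some member of $\mathcal N$ has gap at most $r_{i+2^n-1}$ and a residual for $(\lambda,w)$ of norm at most $1400(2^{n/2}-1)a_i$.*

For $n=0$ this is Step 3. Assume it for $n$ and all $i$, and put $j=i+2^n-1$. Choose $p=(x,\xi,z)$ for the pair $(\lambda,w)$ and the index $i$. Then choose $p'$ for the pair $(\lambda+\mu_{j+1},\,w+\mu_{j+1}x)$ and the index $j+1$.

The gap of $p'$ is at most $r_{i+2^{n+1}-1}$. By (8) and $a_{j+1}\le a_i$, its residual for $(\lambda,w)$ has norm at most
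$$\sqrt2\,\big(1400\cdot2^{n/2}-1000\big)a_i\le1400\big(2^{(n+1)/2}-1\big)a_i.$$
This completes the induction.

**Step 6: all scales.** Put $i_n=2^n-1$, fix $x_*\in K$, and let $(\lambda_0,w_0)=(\mu_0,\mu_0x_*)$. Given $(\lambda_n,w_n)$ with $\lambda_n\ge\mu_{i_n}$, apply Step 5 with the index $i_n$ and block length $2^n$. This gives $p_n=(x_n,\xi_n,z_n)\in\mathcal N$ with gap at most $r_{i_{n+1}-1}$. Define
$$(\lambda_{n+1},w_{n+1})=(\lambda_n+\mu_{i_{n+1}},\ w_n+\mu_{i_{n+1}}x_n).$$

For $N\ge n$, let $u_{n,N}$ be the residual of $p_N$ for $(\lambda_n,w_n)$. Step 5 gives $\|u_{n,n}\|+400a_{i_n}\le1400\cdot2^{n/2}a_{i_n}$. For $N>n$, we apply (8) to $p_n$ and $p_N$, with $i=i_n$ and $j=i_{n+1}-1$, and obtain
$$\|u_{n,N}\|^2\le1400^2\,2^na_{i_n}^2+\|u_{n+1,N}\|^2.$$
Since $(a_k)$ is nonincreasing, $\sum_n2^na_{i_n}^2\le a_0^2+2\sum_ka_k^2\le\frac{48}7S^2$. Hence $\|u_{n,N}\|\le3700S$ whenever $N\ge n$.

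For $N>n$ it follows that
$$\mu_{i_{n+1}}\|x_N-x_n\|=\|u_{n+1,N}-u_{n,N}\|\le7400S.$$
So $(x_n)$ is a Cauchy sequence, and both $x_n$ and $z_n$ converge to a point $\bar x\in K$. Moreover, $\|\xi_N\|\le\|u_{0,N}\|+\mu_0D\le3860S$. For $(x,\xi)\in G$, inequality (6) now gives
$$\langle\xi,x_N-x\rangle\le3860S\,\|x_N-x\|+\rho(\|z_N-x\|).$$
Let $N\to\infty$. By (4), $\rho(r)\le40Sr$ for $r\le D$, and the theorem follows. □

We next pass from inequalities of Minty type to information about the values of $M$.

**Lemma 3.2.** *Let $T$ be admissible, $\bar x\in K$, $w\in H$ and $\beta\ge0$. Suppose that, for each $\beta'>\beta$,*
$$\langle\xi-w,\bar x-x\rangle\le\beta'\|\bar x-x\|\tag{9}$$
*holds for all $(x,\xi)\in T$ with $x$ close enough to $\bar x$. Then $\operatorname{dist}(w,M(\bar x))\le\beta$.*

*Proof.* Let $W=T(\bar x)-w+\{v:\|v\|\le\beta\}$, a weakly compact convex set. For $y\in K$, apply (9) at $x=\bar x+t(y-\bar x)$. Let $t\downarrow0$ and then $\beta'\downarrow\beta$. Upper hemicontinuity gives $\max_{v\in W}\langle v,y-\bar x\rangle\ge0$.

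By the minimax theorem [15], a single $v\in W$ satisfies $\langle v,y-\bar x\rangle\ge0$ for all $y\in K$. Thus $0\in W+N_K(\bar x)$, which is the assertion. □

**Lemma 3.3.** *Assume (H1)–(H3) and $S_D(\kappa)<\infty$, and let $w\in H$.*

*(a) The function $x\mapsto\operatorname{dist}(w,M(x))$ is lower semicontinuous on $K$.*

*(b) For $\bar x\in K$ and $\sigma>0$, there are $\lambda>0$ and $(x,\xi)\in M$ with $\|x-\bar x\|\le\sigma$ and $\|\xi-w-\lambda(\bar x-x)\|\le\sigma$.*

*Proof.* (a) Let $x_n\to\bar x$, $\zeta_n\in M(x_n)$ and $\|\zeta_n-w\|\le\beta$. Apply (1) to $(x_n,\zeta_n)$ and to $(x,\xi)\in T$ with $x\ne\bar x$. In the limit,
$$\langle\xi-w,\bar x-x\rangle\le\big[\beta+\kappa(2\|\bar x-x\|)(b+\|w\|+\beta)\big]\,\|\bar x-x\|.$$
Since $\kappa(r)\to0$ as $r\to0$, Lemma 3.2 gives $\operatorname{dist}(w,M(\bar x))\le\beta$.

(b) The tails of a convergent series tend to zero. So we can choose $\delta=r_n\le\sigma$ with $8000\,b\,S_{2\delta}(\kappa)\le\sigma$. Put
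$$K'=\{x\in K:\|x-\bar x\|\le\delta\},\qquad\lambda=4(b+\|w\|+\sigma)/\delta.$$
By (1), the graph of $x'\mapsto T(x')-w+\lambda(x'-\bar x)$ over $K'$ is $2b\kappa$-monotone. Theorem 3.1 gives $x\in K'$ such that
$$\langle\xi'-w+\lambda(x'-\bar x),\,x-x'\rangle\le\sigma\|x-x'\|\quad\text{for all }x'\in K',\ \xi'\in T(x').$$
Taking $x'=(x+\bar x)/2$ shows that $\|x-\bar x\|\le\delta/2$. Hence $K'$ is a neighborhood of $x$ in $K$. Lemma 3.2, applied at $x$ to the vector $w+\lambda(\bar x-x)$, completes the proof. □

The error in (1) grows with the size of the values of $M$. We therefore need a form of Lemma 3.2 that tests only small values.

**Proposition 3.4.** *Assume (H1)–(H3) and $S_D(\kappa)<\infty$. Let $\bar x\in K$, $w\in H$, $\beta\ge0$ and $B>\|w\|+\operatorname{dist}(w,M(\bar x))$. Suppose that, for each $\beta'>\beta$, inequality (9) holds for all $(x,\xi)\in M$ with $\|\xi\|\le B$ and $x$ close enough to $\bar x$. Then $\operatorname{dist}(w,M(\bar x))\le\beta$.*

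*Proof.* Let $\bar\xi$ be the point of $M(\bar x)$ nearest to $w$. By Lemma 3.3(b), there are $(x_n,\xi_n)\in M$ and $\lambda_n>0$ such that
$$x_n\to\bar x,\qquad\xi_n-w=v_n+d_n,\qquad v_n=\lambda_n(\bar x-x_n),\qquad d_n\to0.$$
Inequality (1), applied to $(x_n,\xi_n)$ and $(\bar x,\bar\xi)$, gives
$$\|v_n\|\le\|\bar\xi-w\|+\|d_n\|+\kappa(\|\bar x-x_n\|)\big(\|v_n\|+\|d_n\|+\|w\|+\|\bar\xi\|\big).$$
Thus $\limsup\|v_n\|\le\|\bar\xi-w\|$, and $\|\xi_n\|\le B$ for large $n$.

For each $\beta'>\beta$, inequality (9) then gives $\|v_n\|\le\beta'+\|d_n\|$ for large $n$. Hence $\limsup\|\xi_n-w\|\le\beta$, and Lemma 3.3(a) applies. □

## 4. Existence Results

Example 2.5 shows that weak limits of approximate solutions need not be solutions. The next lemma produces a strong limit instead.

**Lemma 4.1.** *Let $Z_t$, $t>0$, be closed subsets of $K$ that increase with $t$, and let $0\le\gamma<1/\sqrt2$. Suppose that for all $z\in K$ and $t>0$ there are $x\in Z_t$ and $s>0$ with*
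$$\langle z-x,y-x\rangle\le\gamma\,\|z-x\|\,\|y-x\|\quad\text{for all }y\in Z_s.\tag{10}$$
*Then $\bigcap_{t>0}Z_t\ne\emptyset$.*

*Proof.* The function $\varphi(z)=\sup_t\operatorname{dist}(z,Z_t)$ is finite and $1$-Lipschitz. Given $z\in K$, choose $y_n\in Z_{1/n}$ with $\|y_n-z\|\le\varphi(z)+1/n$. Pass to a subsequence converging weakly to some $z'\in K$. Then $\|z'-z\|\le\varphi(z)$. For every $x\in H$,
$$\|y_n-x\|^2=\|y_n-z'\|^2+\|z'-x\|^2+o(1).$$
The case $x=z$ shows that $\limsup\|y_n-z'\|\le\varphi(z)$.

Fix $t>0$, and let $x\in Z_t$ satisfy (10) for $z'$. Taking $y=y_n$ and passing to the limit, we get
$$\|z'-x\|\le\gamma\big(\varphi(z)^2+\|z'-x\|^2\big)^{1/2}.$$
Hence $\varphi(z')\le\theta\varphi(z)$, where $\theta=\gamma/\sqrt{1-\gamma^2}<1$. Repeating the passage from $z$ to $z'$ produces a Cauchy sequence. The function $\varphi$ vanishes at its limit, which therefore lies in every $Z_t$. □

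We come to the main result.

**Theorem 4.2.** *Let $K$ be a nonempty closed convex subset of a Hilbert space, of diameter at most $D$. Assume (H1)–(H3) and*
$$S_D(\kappa)\le10^{-6}.$$
*Then $T+N_K$ has a zero. In particular, (VLIP) has a solution.*

*Proof.* For $t>0$, consider the following statement.

$Q(t)$: *for every $z\in K$, either $m(z)\le2t$, or there is $(x,\xi)\in M$ with $x\ne z$ and*
$$\Big\|\xi-t\,\frac{z-x}{\|z-x\|}\Big\|\le\frac t{10}.\tag{11}$$

Since $m\le b$, the statement $Q(t)$ holds for $t\ge b/2$. We show that $Q(2t)$ implies $Q(t)$, so that $Q(t)$ holds for every $t>0$.

Fix $z\in K$. Let $e(x)=(x-z)/\|x-z\|$ for $x\ne z$, and let $e(z)=0$. The map $e$ is monotone. By (1), the set
$$\{(x,\xi+te(x)):(x,\xi)\in M,\ \|\xi\|\le7t\}$$
is $14t\kappa$-monotone. As $4000\cdot14\cdot10^{-6}<1/10$, Theorem 3.1 gives $\bar x\in K$ with
$$\langle\xi+te(x),\bar x-x\rangle\le\frac t{10}\,\|\bar x-x\|\quad\text{whenever }(x,\xi)\in M,\ \|\xi\|\le7t.\tag{12}$$
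For the same pairs $(x,\xi)$, it follows that
$$\langle\xi,\bar x-x\rangle\le1.1\,t\,\|\bar x-x\|.\tag{13}$$

Apply $Q(2t)$ at the point $\bar x$. Its second alternative would give $(x,\xi)\in M$ with $x\ne\bar x$, $\|\xi\|\le2.2t$ and $\langle\xi,\bar x-x\rangle\ge1.8\,t\,\|\bar x-x\|$. This contradicts (13). Hence $m(\bar x)\le4t$. There are now two cases.

- If $\bar x=z$, we use (13) and Proposition 3.4 with $w=0$ and $B=7t$. We obtain $m(z)\le1.1t$.
- If $\bar x\ne z$, put $w=-te(\bar x)$. Then $\|w\|+\operatorname{dist}(w,M(\bar x))\le6t$, and $e$ is continuous at $\bar x$. By (12) and Proposition 3.4 with $B=7t$, we obtain $\operatorname{dist}(w,M(\bar x))\le t/10$. This is (11) with $x=\bar x$.

So $Q(t)$ holds for all $t>0$.

The sets $Z_t=\{x\in K:m(x)\le t\}$ are closed by Lemma 3.3(a). Given $z\in K$ and $t>0$, we find $x\in Z_{2t}$ satisfying (10) with $\gamma=1/2$ and $s=t/10$. If $m(z)\le2t$, take $x=z$. Otherwise take $(x,\xi)$ from (11), so that $\|\xi\|\le1.1t$. For $y\in Z_{t/10}$, inequalities (1) and (11) give
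$$t\,\frac{\langle z-x,y-x\rangle}{\|z-x\|}\le\Big(\frac t{10}+\frac t{10}+1.2\,t\,\kappa(D)\Big)\|y-x\|\le\frac t2\,\|y-x\|.$$
Lemma 4.1 now provides a point where $m$ vanishes. It is a zero of $M$, because $M$ has closed values. □

For regular moduli, the hypothesis on $S_D(\kappa)$ is necessary up to the value of the constant.

**Theorem 4.3.** *Let $\kappa\le1$ be a regular modulus with $40(L+8)<S_D(\kappa)\le\infty$. Let $K$ be the closed ball of $\ell_2$ with center $0$ and diameter $D$. Then there are Lipschitz maps $T:K\to\ell_2$ and $\eta:K\times K\to\ell_2$ satisfying (H1)–(H3), with $T$ strongly $\eta$-monotone, such that*
$$\|T(x)\|=1\quad\text{and}\quad\inf_{y\in K}\langle T(x),\eta(y,x)\rangle\le-D/4\quad\text{for all }x\in K.$$
*In particular, (VLIP) has no solution.*

*Proof.* By regularity, $\kappa(r_0)^2+\kappa(r_1)^2+\kappa(r_2)^2\le84\,\kappa(r_3)^2$. Hence $\sum_{k\ge3}\kappa(r_k)^2\ge S_D(\kappa)^2/85$, and we can choose $N$ so that
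$$\sigma:=\Big(\sum_{k=3}^N\kappa(r_k)^2\Big)^{1/2}\ge4(L+8).$$

Compose the metric projection onto the unit ball with the retraction of Lemma 2.8. This gives an $L$-Lipschitz map $g$ from $\ell_2$ to its unit sphere, with $g(v)=v/\|v\|$ for $\|v\|\ge1$. For all $v$ we have $\langle g(v),v\rangle\ge\max\{-1,\|v\|-2\}$. Consequently
$$\langle g(v)-g(v'),v'-v\rangle\le\min\{L\|v-v'\|^2,\,4\}.\tag{14}$$

Identify $\ell_2$ with the orthogonal sum of $N-2$ copies of itself, and write $x=(x_3,\dots,x_N)$. Define
$$T(x)=\big(c_k\,g(x_k/r_k)\big)_{k=3}^N,\qquad c_k=\kappa(r_k)/\sigma.$$
The map $T$ is Lipschitz and $\|T(x)\|=1$. Let $r=\|y-x\|>0$. By (14),
$$\langle T(x)-T(y),y-x\rangle\le L\sum_{r_k\ge r}\frac{c_k}{r_k}\|y_k-x_k\|^2+4\sum_{r_k<r}c_kr_k.$$
In the first sum $c_k/r_k\le\kappa(r)/(\sigma r)$, by regularity. In the second sum $c_k\le\kappa(r)/\sigma$, and the numbers $r_k$ add up to at most $2r$. Therefore
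$$\langle T(x)-T(y),y-x\rangle\le\frac{L+8}\sigma\,\kappa(r)\,r.\tag{15}$$

Put $q(x)=-\frac D2T(x)\in K$. Since $\langle T(x),x\rangle\ge-\sum_{k\ge3}r_k=-D/4$, we have
$$\langle T(x),q(x)-x\rangle\le-D/4.\tag{16}$$
Now define
$$\eta(y,x)=(1-\tau)y+\tau q(x)-x,\qquad\tau=\frac{\kappa(r)\,r}D\in[0,1],\quad r=\|y-x\|.$$
The kernel is Lipschitz, because regularity and $\kappa\le1$ make $r\mapsto r\kappa(r)$ a $2$-Lipschitz function. Hypothesis (H1) holds because $x+\eta(y,x)\in K$. Hypothesis (H2) holds because $\eta(y,x)-(y-x)=\tau(q(x)-y)$. By (15) and (16),
$$\langle T(x),\eta(y,x)\rangle+\langle T(y),\eta(x,y)\rangle\le\frac{\kappa(r)r}4-\frac{\tau D}2=-\frac{\kappa(r)r}4\le-\frac{\kappa(D)}{4D}\,r^2.$$
So $T$ is strongly $\eta$-monotone. Finally, $\eta(q(x),x)=q(x)-x$, and (16) gives the stated bound. □

**Corollary 4.4.** *For a regular modulus $\kappa\le1$, the following are equivalent.*

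*(a) $\int_0^1\kappa(r)^2\,dr/r<\infty$.*

*(b) There is $D>0$ such that (VLIP) has a solution whenever $K$ is a nonempty closed convex subset of $\ell_2$ of diameter at most $D$ and (H1)–(H3) hold with this $\kappa$.*

*Proof.* Under (a), $S_{2^{-n}}(\kappa)\to0$, and Theorem 4.2 applies. If (a) fails, then $S_D(\kappa)=\infty$ for every $D>0$, and Theorem 4.3 applies. □

**Remark 4.5.**

(a) Take $\kappa\equiv\delta\in(0,1]$ in Theorem 4.3. Existence then fails for a Lipschitz kernel with $\|\eta(y,x)-(y-x)\|\le\delta\|y-x\|$, however small $\delta$ is. For moduli that behave like $(\log(1/r))^{-\alpha}$ near $0$, condition (a) of Corollary 4.4 reads $\alpha>1/2$.

(b) The bound in Theorem 3.1 is optimal up to an absolute factor for every regular modulus $\varepsilon$ with $0<S_D(\varepsilon)<\infty$. To see this, construct $T$ as above with $\varepsilon$ in place of $\kappa$, choosing $N$ so that $\sigma\ge S_D(\varepsilon)/10$. Inequalities (15) and (16) remain valid. Thus $T_1=\sigma T/(L+8)$ is $\varepsilon$-monotone, and
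$$\operatorname{dist}\big(0,T_1(x)+N_K(x)\big)\ge\frac{S_D(\varepsilon)}{40(L+8)}\quad\text{for all }x\in K.$$
By Lemma 3.2, the factor $4000S$ cannot be replaced by anything smaller than this right side.

For Lipschitz operators, skew symmetry of the kernel rules out the phenomenon in Remark 4.5(a).

**Theorem 4.6.** *Assume (H1)–(H3) with a constant modulus $\kappa_0<1/\sqrt2$. Suppose that $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$, and that $T$ is single-valued and Lipschitz. Then $M+\lambda I$ is surjective for every $\lambda>0$, and (VLIP) has a solution.*

*Proof.* For $(x,\xi),(y,\zeta)\in M$, skew symmetry gives $\langle\xi-\zeta,\eta(y,x)\rangle\le0$. Hence $\langle\xi-\zeta,y-x\rangle\le\kappa_0\|\xi-\zeta\|\|y-x\|$, and so
$$\|\xi-\zeta+\lambda(x-y)\|^2\ge\lambda^2(1-\kappa_0^2)\|x-y\|^2.$$
Thus $R_\lambda=(M+\lambda I)^{-1}$ is single-valued and $(\sqrt2/\lambda)$-Lipschitz on its domain.

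Let $w\in H$, and let $P_K$ be the metric projection onto $K$. For large $\lambda$, the map $x\mapsto P_K((w-T(x))/\lambda)$ is a contraction, and its fixed point is $R_\lambda(w)$. Suppose now that $R_\lambda$ is defined everywhere and $\lambda/2\le\lambda'\le\lambda$. Then $x\mapsto R_\lambda(w+(\lambda-\lambda')x)$ is a contraction, and its fixed point is $R_{\lambda'}(w)$. This proves surjectivity for all $\lambda>0$.

The sets $Z_t=\{x\in K:m(x)\le t\}$ are closed, since $T$ is continuous and the graph of $N_K$ is sequentially closed in the strong–weak topology. Fix $\gamma\in(\kappa_0,1/\sqrt2)$. Given $z\in K$ and $t>0$, put $\lambda=t/D$ and $x=R_\lambda(\lambda z)$. Then $\xi=\lambda(z-x)\in M(x)$, so $x\in Z_t$.

If $x=z$, then (10) is trivial. Otherwise (1) gives $\langle\xi,y-x\rangle\le(\kappa_0\|\xi\|+2s)\|y-x\|$ for $y\in Z_s$. So (10) holds with $s=(\gamma-\kappa_0)\|\xi\|/2$. Lemma 4.1 yields a zero of $M$. □

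We finish with moving constraints.

**Theorem 4.7.** *Assume (H2), (H3) and $S_D(\kappa)\le10^{-6}$. Assume further that*

*(i) $T$ is strongly $\eta$-monotone;*

*(ii) $\eta(\cdot,x)$ is uniformly continuous, uniformly in $x\in K$;*

*(iii) each $A(x)$ is a nonempty, closed, convex and invex subset of $K$;*

*(iv) $A(x_n)\to A(x)$ in the Hausdorff distance whenever $x_n\rightharpoonup x$ in $K$.*

*Then (QVLIP) has a solution.*

*Proof.* For each $x\in K$, Theorem 4.2 gives a solution $s(x)$ of (VLIP) on $A(x)$, with an associated vector $\xi(x)\in T(s(x))$. Let $x_n\rightharpoonup x$, and write $s_n=s(x_n)$ and $s_\infty=s(x)$. By (iv), there are $y_n\in A(x_n)$ and $y_n'\in A(x)$ with $\|y_n-s_\infty\|\to0$ and $\|y_n'-s_n\|\to0$.

We test the two inequalities with $y_n$ and $y_n'$, respectively. Together with (i), this gives
$$\begin{aligned}\nu\|s_n-s_\infty\|^2&\le-\langle\xi(x_n),\eta(s_\infty,s_n)\rangle-\langle\xi(x),\eta(s_n,s_\infty)\rangle\\&\le b\,\|\eta(y_n,s_n)-\eta(s_\infty,s_n)\|+b\,\|\eta(y_n',s_\infty)-\eta(s_n,s_\infty)\|.\end{aligned}$$
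The right side tends to $0$ by (ii). Thus $s:K\to K$ is continuous and has relatively compact range. Schauder's theorem gives a fixed point of $s$, and this point solves (QVLIP). □

**Remark 4.8.**

(a) The example of Theorem 4.3, with $A(x)=K$, satisfies (i)–(iv). So the restriction on $S_D(\kappa)$ cannot be dropped from Theorem 4.7.

(b) Let $f$ be Lipschitz on an open neighborhood of $K$, with values in a Banach space ordered by a closed convex cone $C$ with nonempty interior. Let $\omega^*$ be a nonzero element of the dual cone, and suppose that $\psi=\omega^*\circ f$ satisfies (2) with $\nu>0$. If $\eta$ and $A$ are as in Theorem 4.7, the choice $T=\partial\psi$ gives $\bar x\in A(\bar x)$ with
$$(\omega^*\circ f)^\circ(\bar x;\eta(y,\bar x))\ge0\quad\text{for all }y\in A(\bar x).$$
This solves problem (NSQVLIP) of [1] with one multiplier for all $y$. By (2), $\bar x$ minimizes $\psi$ on $A(\bar x)$, so it is a weakly efficient solution of the vector quasi-optimization problem.

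## 5. Concluding Remarks

For admissible $\eta$-monotone operators on bounded closed convex invex subsets of a Hilbert space, a small square sum of the deviations of $\eta$ from $y-x$ guarantees a solution. No affinity of the kernel is needed. Among regular moduli bounded by $1$, this condition is sharp up to absolute constants, which we have not tried to optimize. The proof rests on the Pythagorean estimate (8), and the counterexample reflects it by placing the different scales in orthogonal subspaces.

Our theorems do not contain those stated in [1, 2, 22], which concern Banach spaces and other hypotheses on the kernel and the operator. In particular, we have not proved Theorem 4.2 under $\eta$-pseudomonotonicity, and Lemma 2.7 and (8) both use the inner product.

Sharpness refers to the whole class (H1)–(H3). We make no such claim for subdifferentials or for skew kernels. We do not know whether the constant $1/\sqrt2$ in Theorem 4.6 is optimal, or whether its Lipschitz assumption can be replaced by continuity.
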